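\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Subgame perfection in multi-player stopping games]{Subgame perfection in continuous-time stopping games with continuous payoffs: a threshold at five players}
\author{Claude}
\date{Autonomous unpublished manuscript}

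\begin{document}

\begin{abstract}
We study stopping games in continuous time on a finite horizon, in which play continues after a player stops and the others may react at once. The payoffs are bounded and uniformly continuous in the stopping times of all the players. We prove that with at most four players a subgame-perfect $\eps$-equilibrium in randomized stopping strategies exists for every $\eps>0$, on any filtered probability space satisfying the usual conditions. With five or more players this is false, even for deterministic polynomial payoffs and with public signals. Pure strategies are already insufficient with three players.
\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game \cite{Dynkin} ends when the first player stops. In continuous time, the existence of equilibria in such games depends on the number of players. Two-player games with right continuous payoffs have $\eps$-equilibria in randomized stopping times \cite{LS}, and deterministic two-player timing games have subgame-perfect $\eps$-equilibria \cite{LSV}. With three players, Laraki, Solan and Vieille \cite{LSV} found a game with no $\eps$-equilibrium for small $\eps$. The payoffs in their example jump when two stopping times coincide.

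Bayraktar and Zhou \cite{BZ} and Zhou \cite{Z2,ZN} study games that go on after the first stop. Each payoff depends on all the stopping times, and the remaining players revise their plans whenever somebody stops. Here it is natural to ask that the payoffs be continuous in the stopping times. Under a uniform continuity assumption, on a countable probability space, Zhou \cite{ZN} obtains pure $\eps$-Nash equilibria for any number of players (the proof is written out for three). This suggests that continuity removes the obstruction of \cite{LSV}.

The equilibria of \cite{ZN}, however, rest on threats. If a player fails to stop, all the others join forces to minimize her payoff, whatever this costs them. Since the point of the model is that players respond sensibly to what they observe, one wants to know whether the responses can be made credible, that is, whether subgame-perfect $\eps$-equilibria exist. Subgame perfection for stochastic timing games was formulated by Riedel and Steg \cite{RS}. Existence results are available for particular two-player classes, such as preemption games \cite{RS} and wars of attrition driven by a linear diffusion \cite{DGM}.

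In this paper we answer the question on a finite horizon. We consider payoffs
$$\E\big[U^i(t_1,\dots,t_N)\big],\qquad i=1,\dots,N,$$
where $t_j\in[0,1]$ is the time at which player $j$ stops, and $U$ is bounded and uniformly continuous. Players may stop simultaneously, randomize their stopping times, and react to a stop without delay. We show that \emph{all such games have subgame-perfect $\eps$-equilibria for every $\eps>0$ if and only if $N\le4$}. The existence result holds for a general filtration and needs no ordering, symmetry or Markov assumption. The counterexample is a deterministic five-player game of irreversible entry.

Continuity does not make ties harmless, for the following reason. When one player stops, two others may start racing to be second. A player who expects to lose that race can win it by stopping together with the first. So equilibrium continuation payoffs can be discontinuous at ties even though $U$ is not. The main step of the existence proof is a finite combinatorial lemma. It says that with at most four players, at each instant either an immediate stop can be enforced regardless of the future, or the game is locally a war of attrition. If both alternatives fail, one obtains an oriented graph on some of the players in which every vertex has two outgoing arrows. Such a graph needs five vertices, and the one on five vertices suggests the counterexample.

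Several tools are borrowed. From \cite{LSV} we take the use of a diffuse stopping time as a threat, and the idea of proving non-existence by forcing a stop at time $0$. Stopping at two very different rates is familiar from quitting games \cite{SoSo}. Lemma \ref{l:schedule} adapts the iterative elimination of \cite{FKM} and the penal codes of \cite{Abreu}; see also \cite{MY}.

For recent progress on games in discrete time that end at the first stop, see \cite{SST} and \cite{Cardozo}. In particular, Cardozo \cite{Cardozo} proves that four is the largest number of players for which undiscounted quitting games always have subgame-perfect $\eps$-equilibria. The number is the same as ours, but the phenomenon is different. The failure in \cite{Cardozo} needs an infinite horizon. Ours occurs at a single instant, and disappears when time is restricted to any finite grid.

Section 2 contains the model and the statements. Section 3 proves the combinatorial lemma and solves the game up to the next stop. Section 4 proves existence, and Section 5 gives the counterexamples.

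\section{Setup and the main result}

Let $(\Omega,\cF,(\cF_t)_{t\in[0,1]},\PP)$ satisfy the usual conditions, with $\cF=\cF_1$. Stopping times take values in $[0,1]$, and we write $\E_\theta=\E[\,\cdot\,|\cF_\theta]$. Path properties are understood outside a null set, and $|\cdot|$ is the maximum norm. Each of $N$ players stops at most once, and $t_i=1$ means that player $i$ never stops. The payoff vector is $U(t_1,\dots,t_N)$, where $U:[0,1]^N\times\Omega\to\R^N$ is measurable.

\begin{assumption}\label{a1}
$U$ is bounded, and there is a nondecreasing function $\eta$ with $\eta(0+)=0$ such that $|U(t,\omega)-U(t',\omega)|\le\eta(|t-t'|)$ for all $t,t'\in[0,1]^N$ and $\omega\in\Omega$.
\end{assumption}

As in \cite{LSV,RS}, behavior between two stops is described by a consistent family of distribution functions, one for each starting time.

\begin{definition}\label{d:rule}
A \emph{stopping rule} is a function $G(s,t,\omega)\in[0,1]$, $0\le s\le t<1$, such that
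\begin{enumerate}
\item[(a)] for each $t$, the map $(s,\omega)\mapsto G(s,t,\omega)$ is $\mathcal B([0,t])\otimes\cF_t$-measurable;
\item[(b)] $t\mapsto G(s,t)$ is nondecreasing and right continuous;
\item[(c)] $1-G(r,t)=(1-G(r,s-))(1-G(s,t))$ for $r<s\le t$.
\end{enumerate}
A \emph{history} is a possibly empty list $h=((M_1,s_1),\dots,(M_k,s_k))$, where the $M_l$ are disjoint nonempty sets of players and $0\le s_1\le\dots\le s_k<1$. The players outside $\bigcup_lM_l$ are \emph{active} after $h$. A \emph{strategy} $\bG^i=(G^i_h)_h$ assigns a stopping rule, defined for starting times $s\ge s_k$, to each history after which $i$ is active. The measurability in (a) is required jointly in $(h,s,\omega)$. The strategy is \emph{pure} if it takes only the values $0$ and $1$.
\end{definition}

A \emph{subgame} is a pair $(h,\theta)$, where $\theta$ is a stopping time and $h$ is an $\cF_\theta$-measurable history whose dates do not exceed $\theta$. It is played in stages. Each active player $i$ draws a private lottery $z^i$, uniform on $(0,1)$ and independent of $\cF$ and of all other lotteries. She plans to stop at
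$$\inf\{t\in[\theta,1):\ G^i_h(\theta,t)\ge z^i\},\qquad\inf\emptyset:=1.$$
For fixed $z^i$ this is a stopping time. Let $\tau$ be the earliest planned time. If $\tau=1$, the game ends. Otherwise the set $M$ of players who planned $\tau$ stops, $(M,\tau)$ is appended to the history, and a new stage begins at time $\tau$ with new lotteries. For a profile $\bG=(\bG^1,\dots,\bG^N)$, let
$$u^i(\bG\,|\,h,\theta):=\E_\theta\big[U^i(t_1,\dots,t_N)\big],$$
where $t_1,\dots,t_N$ are the resulting stopping dates, including those recorded in $h$.

\begin{definition}
A profile $\bG$ is a \emph{subgame-perfect $\eps$-equilibrium} if for every subgame $(h,\theta)$, every player $i$ and every strategy $\tilde\bG^i$,
$$u^i(\tilde\bG^i,\bG^{-i}\,|\,h,\theta)\le u^i(\bG\,|\,h,\theta)+\eps\quad\text{a.s.}$$
\end{definition}

We can now state the main result.

\begin{theorem}\label{t1}
\begin{enumerate}
\item[(i)] If $N\le4$ and Assumption \ref{a1} holds, then for every $\eps>0$ there is a subgame-perfect $\eps$-equilibrium.
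\item[(ii)] For every $N\ge5$ there are a deterministic polynomial payoff function $U$ and a number $\eps_0>0$ such that there is no subgame-perfect $\eps_0$-equilibrium, whatever the filtered probability space.
\end{enumerate}
\end{theorem}

Since the filtration in (ii) is arbitrary, exogenous public signals do not restore existence. The next result shows that private randomization is needed in (i).

\begin{proposition}\label{p:pure}
There is a three-player game with deterministic Lipschitz payoffs that has no pure subgame-perfect $\eps$-equilibrium for any $\eps<1/13$, whatever the filtered probability space.
\end{proposition}

\begin{remark}
The time change $t\mapsto1-e^{-t}$ carries these results to an infinite horizon, for payoffs that are uniformly continuous on the compact space $[0,\infty]^N$. Bounded discounted flow payoffs are an example. The counterexamples then satisfy the assumption of \cite{ZN}. That assumption also allows payoffs that are discontinuous at infinity, and part (i) does not cover them.
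\end{remark}

\begin{remark}
As in \cite{SiSt}, a player may react to a stop at the same date, whereas \cite{ZN} requires a strictly later date. With the latter convention subgame perfection already fails for three players, simply because there is no first moment at which to react; see Remark \ref{r:strict}. On the other hand, a new stage opens only when somebody stops. We do not use the extended strategies of \cite{FT,RS}, which model infinitely many attempts to stop at a single date, and part (ii) makes no claim about them.
\end{remark}

\section{Some auxiliary results}

\subsection{The game at one instant}

Let $I\subset\{1,\dots,N\}$. For each nonempty $S\subset I$, let $E(S)\subset\R^N$ be a nonempty finite set. It stands for the equilibrium payoffs that are available just after the players in $S$ have stopped. We write $S+k=S\cup\{k\}$, $S-k=S\setminus\{k\}$ and
$$m^k(S):=\min\{w^k:\ w\in E(S)\}.$$
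Let $S\subset I$, possibly empty. A player $k\in I\setminus S$ \emph{preempts} a vector $w$ at $S$ if $w^k<m^k(S+k)$. The vector $w$ is \emph{calm} at $S$ if no player preempts it at $S$.

\begin{definition}\label{d:plan}
Let $i\in I\setminus S$ and $w\in E(S+i)$. A \emph{plan} at $S$ with \emph{leader} $i$ and \emph{payoff} $w$ is an object of one of two kinds.
\begin{enumerate}
\item[(a)] An \emph{open plan} $(i,M,w)$ has $i\in M\subset I\setminus S$, $w\in E(S\cup M)$, and $w$ calm at $S\cup M$. If $M=\{i\}$, we require $w^i\ge m^i(S+j)$ for some $j\in I\setminus(S+i)$. If $|M|\ge2$, we require $w^k\ge m^k((S\cup M)-k)$ for all $k\in M$.
\item[(b)] A \emph{hidden plan} $(i,w,j,v)$ has $w$ calm at $S$, $j\in I\setminus(S+i)$, $v\in E(S+j)$, $v^i\le w^i$ and $v^j\le w^j$.
\end{enumerate}
\end{definition}

In an open plan the players in $M$ stop at once, and nobody wants to join or leave them. In a hidden plan the leader stops very soon but at a diffuse time, so nobody can join her. Where a player $j$ appears, her role is to keep the leader from waiting. We assume that for every nonempty $S\subset I$:
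\begin{enumerate}
\item[(E1)] the payoff of every plan at $S$ belongs to $E(S)$;
\item[(E2)] if there is no plan at $S$, then $E(S)$ contains a vector that is calm at $S$;
\item[(E3)] if $|I\setminus S|\le1$, then $E(S)$ has a single element, denoted $f(S)$.
\end{enumerate}

\begin{lemma}\label{l:key}
Let $|I|\le4$ and assume \textup{(E1)--(E3)}. If there is no plan at $\emptyset$, then for every $j\in I$, every $v\in E(\{j\})$ with $v^j=m^j(\{j\})$ is calm at $\emptyset$.
\end{lemma}

\begin{proof}
Call a nonempty set $S$ \emph{contested} if no element of $E(S)$ is calm at $S$. If $|I\setminus S|\le1$, there is no plan at $S$, so $f(S)$ is calm at $S$. For $j,k\in I\setminus S$, write $k\succ_Sj$ if $m^k(S+k)>m^k(S+j)$. Call $k$ \emph{eager} at $S$ if $k\succ_Sj$ for some $j$. The definitions give three facts.
\begin{enumerate}
\item[(F1)] If $k$ preempts some $w\in E(S+j)$ at $S$, then $k\ne j$ and $k\succ_Sj$.
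\item[(F2)] If $k$ is eager at $S$ and $w\in E(S+k)$ is calm at $S+k$, then $(k,\{k\},w)$ is an open plan at $S$.
\item[(F3)] If $S$ is contested, then there is a plan at $S$. The payoff of every plan at $S$ is preempted at $S$ by an eager player other than its leader.
\end{enumerate}

\textbf{Step 1}: $I\setminus S=\{j,k\}$. By (F2), if $k$ is eager at $S$, she leads a plan with payoff $f(S+k)$, and likewise for $j$. If $S$ is contested, two applications of (F3) show that both players are eager. Hence
\begin{equation}\label{e:two}
S\text{ contested}\quad\Longrightarrow\quad f(S+j),\ f(S+k)\in E(S).
\end{equation}

\textbf{Step 2}: $|I\setminus S|=3$. Let $k\succ_Sj$. If $S+k$ is not contested, then $k$ leads an open plan with $M=\{k\}$, by (F2). If $S+k$ is contested, then $w=f(S+k+j)$ belongs to $E(S+k)$ by \eqref{e:two}. Thus $w^j\ge m^j(S+k)$ and $w^k\ge m^k(S+k)>m^k(S+j)$, so $(k,\{j,k\},w)$ is an open plan at $S$. In particular, every eager player leads a plan.

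\textbf{Step 3}: We show that if $S$ is contested and $|I\setminus S|=3$, then for each $a\in I\setminus S$ there is an open plan at $S$ with $a\notin M$.

Suppose not. By Step 2, for every eager $k\ne a$ the set $S+k$ is contested, and $k\succ_Sj$ holds only for $j=a$. By (F3) and Step 2 there are at least two eager players, so we may fix an eager $k\ne a$. She leads a plan with payoff $w=f(S+k+a)$. A player $l$ who preempts $w$ at $S$ satisfies $l\succ_Sk$, so $l=a$. Hence $a$ is eager and $w\notin E(S+a)$. By \eqref{e:two}, $S+a$ is not contested.

Take $c\in E(S+a)$ calm at $S+a$. By (F2) and (F3), $c$ is preempted at $S$ by an eager player $b\ne a$. Since $S+b$ is contested, \eqref{e:two} gives $f(S+b+a)\in E(S+b)$. We reach the contradiction
$$c^b<m^b(S+b)\le f^b(S+b+a)=m^b(S+a+b)\le c^b.$$

\textbf{Step 4}: From now on, suppose that there is no plan at $\emptyset$, and that a vector $v\in E(\{j_0\})$ with $v^{j_0}=m^{j_0}(\{j_0\})$ is preempted at $\emptyset$ by a player $k_0$. Then $k_0$ is eager at $\emptyset$, so Steps 1 and 2 force $|I|=4$. Let
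$$B:=\{i\in I:\ i\text{ is eager at }\emptyset\text{ and no element of }E(\{i\})\text{ is calm at }\emptyset\}.$$
If some $w\in E(\{k_0\})$ were calm at $\emptyset$, then $(k_0,w,j_0,v)$ would be a hidden plan. Hence $k_0\in B$.

Let $i$ be eager at $\emptyset$. By (F2), $\{i\}$ is contested. We claim that for every open plan $(k,M,w)$ at $\{i\}$,
\begin{equation}\label{e:good}
m^i(X)>w^i\ge m^i(\{i\})\quad\text{whenever }M\subset X\subset I-i\text{ and }|X\setminus M|\le1.
\end{equation}
The second inequality holds because $w\in E(\{i\})$ by (E1). Next, $w^a\ge m^a(M+i-a)$ for all $a\in M$. This is part of the definition of the plan if $|M|\ge2$, and follows from $w\in E(\{i\})$ if $|M|=1$. Since $(i,M+i,w)$ is not an open plan at $\emptyset$, we must have $w^i<m^i(M)$. In particular $w\notin E(M)$, so by (E1) the triple $(i,\{i\},w)$ is not an open plan at $M$. But $w\in E(M+i)$ and $w$ is calm at $M+i$. Therefore $w^i<m^i(M+b)$ for all $b\in I\setminus(M+i)$, which proves \eqref{e:good}.

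By Step 3, each two-element subset of $I-i$ contains the set $M$ of an open plan at $\{i\}$. So for every $i$ who is eager at $\emptyset$,
\begin{equation}\label{e:pairs}
m^i(X)>m^i(\{i\})\quad\text{for all }X\subset I-i\text{ with }|X|=2.
\end{equation}

\textbf{Step 5}: Let $j\in B$, and let $(k,M,w)$ be an open plan at $\{j\}$ with $|M|\le2$. In this situation we draw an arrow $j\to k$. We show that
$$k\succ_\emptyset j,\qquad M=\{k\},\qquad k\in B.$$
Since $w\in E(\{j\})$ and $j\in B$, some player $i\succ_\emptyset j$ preempts $w$ at $\emptyset$. As $w\in E(\{j,k\})$, \eqref{e:pairs} forces $i=k$. If $M=\{k,b\}$ with $b\ne k$, then $w^k\ge m^k(\{j,b\})>m^k(\{k\})$ by \eqref{e:pairs}, and $k$ would not preempt $w$. So $M=\{k\}$. Finally, suppose that $w'\in E(\{k\})$ is calm at $\emptyset$. Then $w'^k\ge m^k(\{k\})>w^k$, and $w'^j\ge m^j(\{k\})>w^j$ by \eqref{e:good}. Thus $(k,w',j,w)$ is a hidden plan at $\emptyset$, which is impossible. So $k\in B$.

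By Step 3, every $j\in B$ has arrows to at least two different players. No two players have arrows in both directions. Indeed, $j\to k$ gives $m^k(\{k\})>m^k(\{j\})$, while $k\to j$ gives the opposite inequality by \eqref{e:good}. Hence
$$2|B|\le|B|(|B|-1)/2.$$
Since $B$ is not empty, $|B|\ge5$. This contradicts $|I|=4$.
\end{proof}

\subsection{A scheduling lemma}

The next lemma decides who concedes in a war of attrition. The number of dates is finite but not bounded, so backward induction is not available.

Let $(\cG_k)_{k\ge0}$ be a filtration. Let $y_k$ and $v_{j,k}$, $j\in I$, be $\cG_k$-measurable with values in $[0,1]^N$, and put $\ell^i_k:=v^i_{i,k}$. Let $H_k\in\cG_k$ be events such that almost surely $H_k$ occurs for all large $k$. A \emph{schedule} is an adapted sequence $J=(J_k)$ with values in $I\cup\{0\}$.

Attach the reward $y_l$ to the event $H_l$ and the reward $v_{J_l,l}$ to the event $\{J_l\ne0\}$. Let $Z_k(J)$ be the $\cG_k$-conditional expectation of the reward of the first event that occurs in the list
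$$H_{k+1},\ \{J_{k+1}\ne0\},\ H_{k+2},\ \{J_{k+2}\ne0\},\ \dots$$
Put $V_k:=Z_k$ on $\{J_k=0\}$ and $V_k:=v_{J_k,k}$ otherwise. Then
\begin{equation}\label{e:Z}
Z_k=\E\big[y_{k+1}1_{H_{k+1}}+V_{k+1}1_{H_{k+1}^c}\,\big|\,\cG_k\big].
\end{equation}

\begin{lemma}\label{l:schedule}
For every $\delta>0$ there is a schedule such that, for all $k\ge0$ and $i\in I$,
\begin{equation}\label{e:schedule}
Z^i_k\ge\ell^i_k\ \text{ on }\{J_k=0\},\qquad Z^i_k\le\ell^i_k+2^{-k}\delta\ \text{ on }\{J_k=i\}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $I\ne\emptyset$. By dominated convergence, $Z_k(J^n)\to Z_k(J)$ a.s. whenever $J^n_l\to J_l$ a.s. for each $l$.

Consider families $A=(A^i_k)$ with $A^i_k\in\cG_k$. Let $J^A_k$ be the least $i$ such that $A^i_k$ occurs, and $0$ if there is none. Let $\cS_k(A)$ be the set of schedules $J$ such that, for all $l\ge k$ and $i\in I$,
$$\{J_l=i\}\subset A^i_l\qquad\text{and}\qquad Z^i_l(J)\ge\ell^i_l\ \text{ on }\{J_l=0\}.$$
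Call $A$ \emph{good} if
\begin{enumerate}
\item[(a)] $J^A\in\cS_0(A)$;
\item[(b)] $Z^i_k(J)\ge\ell^i_k$ outside $A^i_k$, for all $i$, $k$ and $J\in\cS_{k+1}(A)$.
\end{enumerate}
The family $A^i_k\equiv\Omega$ is good. The intersection of a decreasing sequence of good families is good: (a) follows from the convergence above, and (b) holds because $\cS_k(A)$ shrinks with $A$. Hence there is a good family $A$ that is minimal up to null sets. To obtain it, choose a decreasing sequence of good families whose $n$-th term minimizes $\sum_{i,k}2^{-k}\PP(A^i_k)$ to within $1/n$ among the good subfamilies of the preceding term, and take the intersection.

For this $A$, define
$$\beta^i_k:=\essinf_{J\in\cS_{k+1}(A)}Z^i_k(J),\qquad\tilde A^i_k:=A^i_k\cap\{\beta^i_k\le\ell^i_k\}.$$
Then
\begin{equation}\label{e:off}
Z^i_k(J)\ge\ell^i_k\ \text{ outside }\tilde A^i_k,\quad\text{for all }J\in\cS_{k+1}(A).
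\end{equation}
In particular $\tilde A$ satisfies (b). Let $J^n$ agree with $J^{\tilde A}$ before date $n$ and with $J^A$ from date $n$ on. Then $J^n\in\cS_n(A)$, and backward induction using \eqref{e:off} gives $J^n\in\cS_0(A)$. Letting $n\to\infty$ shows that $\tilde A$ satisfies (a). By minimality, $\beta^i_k\le\ell^i_k$ on $A^i_k$.

The set $\cS_{k+1}(A)$ is stable under pasting the coordinates after $k$ along countable $\cG_k$-measurable partitions. So it contains a schedule $J^{i,k}$ with $Z^i_k(J^{i,k})\le\beta^i_k+2^{-k}\delta$. Define $J$ as follows. Begin by following $J^A$. Whenever the schedule being followed takes the value $i\ne0$ at a date $k$, follow $J^{i,k}$ from date $k+1$ on. The value $Z_k$ depends on a schedule only up to its first nonzero entry after $k$. Therefore $Z_k(J)$ coincides with $Z_k$ of the schedule followed at date $k+1$, whose identity is $\cG_k$-measurable. This gives \eqref{e:schedule}.
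\end{proof}

\subsection{The game up to the next stop}

A \emph{step process} is an adapted process on $[0,1)$ whose paths are right continuous and piecewise constant, with finitely many jumps. Every adapted c\`adl\`ag process on $[0,1]$ is within $\delta$ of a step process, uniformly on $[0,1)$: sample it each time it has moved by more than $\delta$. We refer to \cite{DM} for the general theory of processes.

\begin{lemma}\label{l:cells}
Let $D$ be a step process and $\delta>0$. There are predictable times $0=T_0\le T_1\le\dots\le1$ and an optional process $c\ge0$ such that:
\begin{enumerate}
\item[(a)] $T_k<T_{k+1}$ on $\{T_k<1\}$, and almost surely $T_k=1$ for all large $k$;
\item[(b)] for every stopping time $\theta$, on $\{T_k\le\theta<T_{k+1}\}$,
$$\PP\big(D\text{ is not constant on }[\theta,T_{k+1})\,\big|\,\cF_\theta\big)\le\delta;$$
\item[(c)] if $T_k\le t<T_{k+1}$, then $\int_{T_k}^tc_r\,dr<\infty$ and $\int_t^{T_{k+1}}c_r\,dr=\infty$.
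\end{enumerate}
\end{lemma}

\begin{proof}
Extend the filtration by $\cF_t=\cF$ for $t>1$. Let $n_t$ count the jumps of $D$ up to time $t$, and let $K$ be its compensator. The process $n$ is bounded up to its $m$-th jump time, and this time is infinite for large $m$. Hence $K_1<\infty$. Put
$$T_{k+1}:=1\wedge\inf\{t>T_k:\ K_t\ge K_{T_k}+\delta\}.$$
The infimum is the debut of a predictable set which, by right continuity, contains its debut. So $T_{k+1}$ is predictable, and (a) holds. On the event in (b),
$$\E_\theta[n_{T_{k+1}-}-n_\theta]=\E_\theta[K_{T_{k+1}-}-K_\theta]\le\delta,$$
which proves (b). For (c), let stopping times $R_m<T_{k+1}$ increase to $T_{k+1}$, and choose numbers $a_m>0$ with $\PP(R_m+a_m\ge T_{k+1})\le2^{-m}$. On $[T_k,T_{k+1})$ set $c:=\sum_ma_m^{-1}1_{[R_m,R_m+a_m)}$. Then (c) follows from the Borel--Cantelli lemma.
\end{proof}

Let $|I|\le4$, and let $Y$ be a random vector in $[0,1]^N$. For each nonempty $M\subset I$, let $(D^{M,e})_{e\in L_M}$ be a nonempty finite family of step processes with values in $[0,1]^N$. Write $D$ for the collection of all these processes. Assume that for every $t$ the sets
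$$E_t(M):=\{D^{M,e}_t:\ e\in L_M\}$$
satisfy (E1)--(E3). Call $t$ a \emph{plan time} if there is a plan at $\emptyset$ for $E_t$, and an \emph{attrition time} otherwise. At plan times, fix one such plan as a Borel function of $D_t$, and denote its payoff by $p_t$.

Suppose that we are given stopping rules $(G^i)_{i\in I}$ and, for each $M$, a step process $e(M)$ with values in $L_M$. We say that $e(M)$ \emph{selects} a vector in $E_t(M)$. These data define a one-stage game from any stopping time $\theta$. Its payoff is $D_\tau^{M,e_\tau(M)}$ if the set $M$ stops first, at $\tau<1$, and is $Y$ if nobody stops.

\begin{proposition}\label{p:stage}
For every $\delta\in(0,1)$ there are stopping rules, selections, and a step process $W$ with values in $[0,1]^N$ such that:
\begin{enumerate}
\item[(a)] $W_t=p_t$ at plan times, and $W_t$ is calm at $\emptyset$ for $E_t$ at attrition times;
\item[(b)] for every stopping time $\theta$, on $\{\theta<1\}$, the $\cF_\theta$-conditional expected payoff of the one-stage game from $\theta$ is within $5\delta$ of $W_\theta$;
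\item[(c)] if in this game one player $i\in I$ replaces her planned time by a stopping time $\rho\ge\theta$, her conditional expected payoff is at most $W^i_\theta+5\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $(T_k)$ and $c$ from Lemma \ref{l:cells}. We call the intervals $[T_k,T_{k+1})$ \emph{cells}. Each stopping rule will have the form
$$1-G(s,t)=1_{\{R\cap[s,t]=\emptyset\}}\exp\Big(-\int_s^t\lambda_rc_r\,dr\Big).$$
Here $R$ is the set of times at which the player \emph{stops surely}, $1_R$ is a step process, and the optional process $\lambda\in[0,1]$ is her \emph{intensity}. Such a $G$ satisfies Definition \ref{d:rule}. Unless stated otherwise, a player does not stop surely, has intensity $0$, and $e_t(M)$ is a fixed element of $L_M$. Minimizers are chosen by a fixed order on $L_M$.

\textbf{Part 1}: Plan times. If the plan is open, $(i,M,w)$, the players in $M$ stop surely. If $M=\{i\}$, the first player $j$ as in Definition \ref{d:plan}(a) has intensity $1$. We select:
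\begin{itemize}
\item after $M$, the vector $w$;
\item after $M+k$, for $k\in I\setminus M$, a vector with the least $k$-th coordinate;
\item after $M-k$, if $|M|\ge2$ and $k\in M$, a vector with the least $k$-th coordinate;
\item after $\{j\}$, if $M=\{i\}$, a vector with the least $i$-th coordinate.
\end{itemize}
If the plan is hidden, $(i,w,j,v)$, then $i$ has intensity $1$ and $j$ has intensity $\delta$. We select $w$ after $\{i\}$ and $v$ after $\{j\}$. After any other singleton $\{k\}$ we select a vector with the least $k$-th coordinate.

We claim that on the event that $\theta$ is a plan time,
\begin{equation}\label{e:plan}
\begin{gathered}
\text{the conditional expected payoff is within $2\delta$ of $p_\theta$,}\\
\text{and a deviating player $k$ gets at most $p_\theta^k+2\delta$.}
\end{gathered}
\end{equation}
Condition on $\cF$, and suppose that $D$ is constant from $\theta$ to the end of its cell. By Lemma \ref{l:cells}(b), it suffices to prove the bounds in this case with $\delta$ in place of $2\delta$. By Lemma \ref{l:cells}(c), the planned time of a player with positive intensity then lies in the cell and has no atoms.

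In an open plan, $M$ stops at $\theta$ and the payoff is $w$. A player who joins $M$, or who leaves $M$ when $|M|\ge2$, does not gain, by Definition \ref{d:plan}(a). If $M=\{i\}$ and $i$ delays, then either $i$ or $j$ stops alone within the cell, and $i$ gets at most $w^i$.

In a hidden plan, the planned time of $j$ precedes that of $i$ with probability $\delta/(1+\delta)$. So the expected payoff is within $\delta$ of $w$. If $i$ or $j$ deviates, the payoff is still $w$ or $v$, and both of them weakly prefer $w$. Any other player $k$ gets at most $w^k$ when she stops first, because $w$ is calm. So she gets at most $w^k$ unless $j$ stops first, which has probability at most $\delta$. This proves \eqref{e:plan}.

\textbf{Part 2}: Attrition times. For all $t$, let $v_j(t)\in E_t(\{j\})$ have the least $j$-th coordinate, and let $\ell^j(t)$ be that coordinate. At attrition times we select $v_j(t)$ after $\{j\}$. By Lemma \ref{l:key},
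\begin{equation}\label{e:attrition}
v^i_j(t)\ge\ell^i(t)\quad\text{for all }i,j\in I\text{ at attrition times }t.
\end{equation}
Let $\zeta(t)$ be the first plan time in $[t,1)$, and $\zeta(t):=1$ if there is none. Apply Lemma \ref{l:schedule} with
$$\cG_k:=\cF_{T_{k+1}-},\qquad v_{j,k}:=v_j(T_{k+1}-),\qquad H_k:=\{\zeta(T_k)<T_{k+1}\}\cup\{T_k=1\},$$
and with $y_k:=p_{\zeta(T_k)}$ on $\{\zeta(T_k)<T_{k+1}\}$ and $y_k:=\E[Y|\cG_k]$ elsewhere. All of these are $\cG_k$-measurable. We obtain $J$, $Z$ and $V$.

Let $q^{j,k}_t$ be the c\`adl\`ag martingale $\PP(J_k=j\,|\,\cF_t)$. At an attrition time $t\in[T_k,T_{k+1})$, player $j$ has intensity $1$ if $q^{j,k}_t>1-\delta$, and $0$ otherwise. This completes the definition of the rules. Since $T_{k+1}$ is predictable and $J_k$ is $\cF_{T_{k+1}-}$-measurable,
\begin{equation}\label{e:q}
q^{j,k}_t\longrightarrow1_{\{J_k=j\}}\quad\text{as }t\uparrow T_{k+1}.
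\end{equation}

Define $\xi_1:=Y$ and, for $T_k\le t<T_{k+1}$,
$$\xi_t:=\begin{cases}p_{\zeta(t)},&\text{if }\zeta(t)<T_{k+1},\\ V_k,&\text{otherwise.}\end{cases}$$
This process need not be adapted, but it is bounded and c\`adl\`ag. Its optional projection $X$ is therefore c\`adl\`ag \cite[VI.47--48]{DM}, and $X_\theta=\E_\theta[\xi_\theta]$ for every stopping time $\theta$. In particular $X_\theta=p_\theta$ when $\theta$ is a plan time. Also, by \eqref{e:Z},
\begin{equation}\label{e:xi}
\E[\xi_{T_{k+1}}\,|\,\cG_k]=Z_k.
\end{equation}

Let $\theta\in[T_k,T_{k+1})$ be an attrition time. If $D$ is constant on $[\theta,T_{k+1})$, then $\xi_\theta=V_k$ and $v_{j,k}=v_j(\theta)$. In this case $V^i_k\ge\ell^i(\theta)$ for all $i\in I$, by \eqref{e:schedule} if $J_k=0$ and by \eqref{e:attrition} otherwise. By Lemma \ref{l:cells}(b) we conclude that, for every stopping time $\theta$, on the event that it is an attrition time in $[T_k,T_{k+1})$,
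\begin{gather}
\ell^i(\theta)\le X^i_\theta+\delta\quad\text{for all }i\in I,\label{e:low}\\
|v_j(\theta)-X_\theta|\le2\delta\quad\text{if }q^{j,k}_\theta>1-\delta.\label{e:close}
\end{gather}

\textbf{Part 3}: Verification. Start the one-stage game at $\theta<1$, either with no deviation or with a deviation $\rho$ by player $i$. Let $\tau$ be the time at which it ends, and let $\sigma:=\tau\wedge\zeta(\theta)$. For fixed values of the lotteries, $\sigma$ is a stopping time. We first compare the payoff with $X_\sigma$.

\emph{Case 1}: $\sigma=1$. The payoff is $Y=X_1$.

\emph{Case 2}: $\sigma=\zeta(\theta)<1$. Given $\cF$, the probability of this case is $\cF_{\zeta(\theta)}$-measurable. By Definition \ref{d:rule}(c), play then continues as in the game started at $\zeta(\theta)$. So \eqref{e:plan} applies, and $p_\sigma=X_\sigma$.

\emph{Case 3}: $\sigma<\zeta(\theta)$. Almost surely a single player $j$ stops, and the payoff is $v_j(\sigma)$. If $j$ follows her rule, then almost surely her intensity at $\sigma$ is positive, so \eqref{e:close} applies. If $j$ is the deviator, she gets $\ell^i(\sigma)$, and \eqref{e:low} applies.

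Thus without deviation the conditional expected payoff is within $2\delta$ of $\E_\theta[X_\sigma]$, and a deviator gets at most $\E_\theta[X^i_\sigma]+2\delta$.

Next we compare $\E_\theta[X_\sigma]=\E_\theta[\xi_\sigma]$ with $X_\theta$. The process $\xi$ is constant on the intersection of $[\theta,\zeta(\theta)]$ with any cell. Hence
$$\xi_\sigma-\xi_\theta=\sum_{k\ge0}(\xi_{T_{k+1}}-V_k)1_{Q_k},\qquad Q_k:=\{T_k<1,\ \theta<T_{k+1}\le\sigma\},$$
and the partial sums are bounded, since they telescope. For fixed lotteries, $Q_k\cap C\in\cG_k$ for every $C\in\cF_\theta$. So \eqref{e:xi} gives
$$\E_\theta[X_\sigma]-X_\theta=\sum_{k\ge0}\E_\theta\big[(Z_k-V_k)1_{Q_k}\big].$$
On $Q_k$ the times just before $T_{k+1}$ are attrition times. If we had $J_k=j$ for a player $j$ who follows her rule, then by \eqref{e:q} and Lemma \ref{l:cells}(c) she would have planned to stop before $T_{k+1}$. So on $Q_k$ there are only two possibilities. Either $J_k=0$ and $V_k=Z_k$, or $J_k$ is the deviator $i$ and $Z^i_k-V^i_k\le2^{-k}\delta$ by \eqref{e:schedule}. It follows that without deviation the conditional expected payoff is within $2\delta$ of $X_\theta$, and that a deviator gets at most $X^i_\theta+4\delta$.

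Finally, take a step process $\hat X$ in $[0,1]^N$ with $|\hat X-X|\le\delta$. Put $W_t:=p_t$ at plan times. At attrition times put $W^i_t:=\hat X^i_t\vee\ell^i(t)$ for $i\in I$, and $W^i_t:=\hat X^i_t$ for $i\notin I$. Then (a) holds, and $|W_\theta-X_\theta|\le\delta$ by \eqref{e:low}. This proves (b) and (c).
\end{proof}

\section{Proof of Theorem \ref{t1}(i)}

We may assume that $U$ takes values in $[0,1]^N$. Fix $\delta\in(0,1)$ and an integer $n$ with $\eta(1/n)\le\delta$. Let $[t]:=\lfloor nt\rfloor/n$ and $\bar U(t_1,\dots,t_N):=U([t_1],\dots,[t_N])$, so that $|U-\bar U|\le\delta$.

A \emph{state} is a vector $x\in\{0,1/n,\dots,1\}^N$ of rounded stopping dates. Its active players form the set $I(x):=\{i:x_i=1\}$. For $M\subset I(x)$ and $t<1$, let $x^{M,t}$ be obtained from $x$ by setting the coordinates in $M$ equal to $[t]$. Define finite sets of \emph{labels} recursively. If $|I|\le1$, then $L(I)$ is a singleton. Otherwise
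$$L(I):=\{(i,e):\ i\in I,\ e\in L(I-i)\}.$$

By induction on $|I(x)|$, we construct stopping rules, selections and a step process $W^{x,\alpha}$ for every state $x$ and every label $\alpha\in L(I(x))$. We apply Proposition \ref{p:stage} with
$$I=I(x),\qquad Y=U(x),\qquad L_M=L(I(x)\setminus M),\qquad D^{M,e}_t=W_t^{x^{M,t},e}.$$
If $|I(x)|\le1$, there are no plans. Otherwise $\alpha=(i,e)$, and at plan times we fix a plan with payoff $D^{\{i\},e}_t$ whenever there is one, and any plan if not. Plans are indexed by finitely many tuples of players and labels, so this choice can be made a Borel function of $D_t$.

We have to check (E1)--(E3). Fix $t$ and a nonempty $S\subset I(x)$, and let $x'=x^{S,t}$. Since $(x')^{M,t}=x^{S\cup M,t}$, the plans at $S$ in state $x$ at time $t$ are exactly the plans at $\emptyset$ in state $x'$ at time $t$. The same is true of calm vectors. Moreover,
$$E_t(S)=\{W^{x',\alpha}_t:\ \alpha\in L(I(x'))\}.$$
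By our choice of plans in state $x'$ and Proposition \ref{p:stage}(a), this set contains the payoff of every plan, and it consists of calm vectors if there is no plan. So (E1) and (E2) hold, and (E3) follows from the definition of the labels.

We now define the profile $\bG$. Start in the state $(1,\dots,1)$ with an arbitrary label. At $(x,\alpha)$, the active players use the stopping rules constructed for this pair. If $M$ stops at time $t$, move to $(x^{M,t},e_t(M))$, where $e(M)$ is the selection constructed for $(x,\alpha)$. This assigns a pair $(x,\alpha)$ to every history. The pair is jointly measurable in the history and $\omega$, and it is known at the last date of the history. Hence $\bG$ is a strategy profile.

Fix a subgame $(h,\theta)$, and work on $\{\theta<1\}$. Suppose that at most one player $i$ deviates from $\bG$. If all the players stop, regard the rest of the time interval as a last stage with no active player. Let $\Psi_m$ be the value of $W^{x,\alpha}$ at the beginning of stage $m=0,1,\dots$, for the current pair $(x,\alpha)$. Once time $1$ is reached, let $\Psi_m$ be the realized value of $\bar U$. There are at most $N+1\le5$ stages, so $\Psi_5=\bar U$. The vector $\Psi_0$ does not depend on the deviation.

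Fix the lotteries of the stages before $m$, and also the lottery of the deviator in stage $m$. Then stage $m$ begins at a stopping time, at which the pair $(x,\alpha)$ is known and takes finitely many values. The planned time of the deviator is a stopping time, and $\Psi_{m+1}$ is the payoff of the one-stage game. By Proposition \ref{p:stage},
$$|\E_\theta[\Psi_{m+1}-\Psi_m]|\le5\delta$$
if nobody deviates, and $\E_\theta[\Psi^i_{m+1}-\Psi^i_m]\le5\delta$ if $i$ deviates. (Use part (c) while $i$ is active and part (b) afterwards.) Summing over $m$ and using $|U-\bar U|\le\delta$, we get
$$u^i(\tilde\bG^i,\bG^{-i}\,|\,h,\theta)\le\Psi^i_0+26\delta\le u^i(\bG\,|\,h,\theta)+52\delta.$$
So $\bG$ is a subgame-perfect $52\delta$-equilibrium.\qed

\section{Proofs of Theorem \ref{t1}(ii) and Proposition \ref{p:pure}}

Both examples are games of irreversible entry. Player $i$ receives a flow $g_i(S)$ while $S$ is the set of players who have stopped:
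\begin{equation}\label{e:flow}
U^i(t):=\int_0^1g_i\big(\{j:\ t_j\le r\}\big)\,dr.
\end{equation}
These payoffs are deterministic and Lipschitz.

\subsection{Five players}

Label the players by $\mathbb Z_5$, and let $\kappa:=1/20$. If $0\notin S$, put
$$g_0(S):=\begin{cases}-5,&\text{if }S=\emptyset,\ \{3\}\text{ or }\{3,4\},\\ 1,&\text{otherwise.}\end{cases}$$
If $0\in S$, put
$$g_0(S):=\begin{cases}
0,&\text{if }S\subset\{0,1,2\},\\
2,&\text{if }S=\{0,4\},\\
-4,&\text{if }S=\{0,3\},\\
-5-\kappa,&\text{if }S\supsetneq\{0,3\},\\
1-\kappa,&\text{otherwise.}
\end{cases}$$
The other flows are obtained by rotation: $g_i(S):=g_0(\{j-i:j\in S\})$. Informally, a stop by $i$ starts a race between $i+1$ and $i+2$, and $i$ would rather stay out if either of them stops.

We first note that
\begin{equation}\label{e:sum}
\sum_ig_i(S)\le-1\quad\text{for every }S.
\end{equation}
Up to rotation, the sets with at most two elements are $\emptyset$, $\{3\}$, $\{3,4\}$ and $\{0,3\}$, and the corresponding sums are $-25$, $-2$, $-1$ and $-1$. If $|S|\ge3$, then $S\supsetneq\{i,i+3\}$ for some $i$. This player receives $-5-\kappa$, and no player receives more than $1$.

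Suppose that $\bG$ is a subgame-perfect $\eps$-equilibrium on some filtered probability space. Below, $O(\eps)$ denotes a quantity bounded by an absolute constant times $\eps$.

\textbf{Step 1}: The subgames after the first stop. For $M\ne\emptyset$ and a fixed $s<1$, consider the subgame at time $s$ with history $((M,s))$. Let $\Gamma(M,s)$ be its conditional expected flow payoff over $[s,1]$, and let $\Gamma(M):=\Gamma(M,0)$.

Suppose that $i\notin M$ and that $M$ contains $i+1$ or $i+2$. For every $S\supset M$ we have $g_i(S)=1$ if $i\notin S$, and $g_i(S)\le1-\kappa$ if $i\in S$. Comparison with never stopping gives
\begin{equation}\label{e:out}
\Gamma^i(M,s)\ge1-s-\eps,\qquad\E_s[1-t_i]\le\eps/\kappa.
\end{equation}
If $|M|\ge2$, this applies to every $i\notin M$, except when $M=\{i+3,i+4\}$. In that case it applies to $i+1$ and $i+2$. The flow of $i$ is then at most
$$-5-\kappa1_{\{i\in S\}}+6\cdot1_{\{i+1\in S\text{ or }i+2\in S\}},$$
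while never stopping guarantees her the flow $-5$. So again $\E_s[1-t_i]=O(\eps)$. Hence
\begin{equation}\label{e:frozen}
\Gamma^i(M)=g_i(M)+O(\eps)\quad\text{for all }i,\text{ if }|M|\ge2.
\end{equation}
If $M=\{0\}$, then \eqref{e:out} applies to players $3$ and $4$. As long as they stay out, the flows are
$$\begin{array}{c|cccc}
S&\{0\}&\{0,1\}&\{0,2\}&\{0,1,2\}\\ \hline
g_0&0&0&0&0\\
g_1&1&2&1&1-\kappa\\
g_2&-5&-5&-4&-5-\kappa
\end{array}$$
Therefore
\begin{equation}\label{e:leader}
\Gamma^0(\{0\},s)=O(\eps),\qquad\Gamma^1(\{0\})+\Gamma^2(\{0\})\le-3+O(\eps),
\end{equation}
and the same holds after any rotation.

\textbf{Step 2}: Somebody stops at time $0$. Let $p_i:=G^i_\emptyset(0,0)$ and $\pi:=\prod_i(1-p_i)$. On $\{\pi>0\}$, let $\gamma$ be the expected payoff vector given $\cF_0$ and given that nobody stops at time $0$. By \eqref{e:sum}, $\sum_i\gamma^i\le-1$.

Let player $i$ change only her first-stage rule. She still stops at time $0$ with probability $p_i$, and otherwise plans to stop at $s=1/m$. Given that nobody stops at time $0$, the conditional probability that an opponent plans a time in $(0,s]$ tends to $0$ as $m\to\infty$, by right continuity. By \eqref{e:leader}, the conditional payoff of $i$ is therefore $O(\eps)$ in the limit. It follows that $-\pi\gamma^i\le O(\eps)$. Summing over $i$ gives
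\begin{equation}\label{e:pi}
\pi=O(\eps).
\end{equation}

\textbf{Step 3}: A contradiction. Suppose that such equilibria exist for a sequence $\eps_n\to0$, possibly on different spaces. For each $n$, evaluate the $\cF_0$-measurable quantities $p_i$ and $\Gamma(M)$ at a sample point where \eqref{e:out}--\eqref{e:pi} hold with $s=0$, together with the finitely many equilibrium inequalities used below. Pass to a subsequence along which these numbers converge, and use the same letters for the limits. The estimates now hold with $\eps=0$. By \eqref{e:pi} and symmetry, we may assume $p_0=1$.

Each player $k\ne0$ can stop at once in the first stage, or refrain from stopping in that stage, without changing her later behavior. Since $p_0=1$, it follows that $(p_k)_{k\ne0}$ is a Nash equilibrium of the finite game in which the payoff is $\Gamma(M+0)$ when the set $M$ joins player $0$.

By \eqref{e:out} and \eqref{e:frozen}, players $3$ and $4$ get at least $1$ by waiting and at most $1-\kappa$ by joining. So $p_3=p_4=0$. Put
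$$d_1:=2-\Gamma^1(\{0\}),\qquad d_2:=-4-\Gamma^2(\{0\}).$$
By \eqref{e:leader}, $d_1+d_2\ge1$. Write $\{a,b\}=\{1,2\}$ with $d_a\ge1/2$. By \eqref{e:frozen} and the table, the gain of player $a$ from joining is
$$(1-p_b)d_a-\kappa p_b.$$
If it is positive, then $p_a=1$. Otherwise $1-p_b\le2\kappa$. In both cases $q:=(1-p_1)(1-p_2)\le2\kappa$.

The limiting payoff of player $0$ is $0$, by \eqref{e:frozen}, \eqref{e:leader} and the table. If instead she never stops, she gets $1$ whenever player $1$ or $2$ stops at time $0$, and at least $-5$ otherwise. In the limit this yields at least
$$(1-q)-5q\ge1-12\kappa=2/5,$$
a contradiction. So there is $\eps_1>0$ such that the game \eqref{e:flow} has no subgame-perfect $\eps_1$-equilibrium on any filtered probability space.

By the Weierstrass theorem there is a polynomial payoff function within $\eps_1/4$ of \eqref{e:flow}. A subgame-perfect $\eps_1/2$-equilibrium for it would be a subgame-perfect $\eps_1$-equilibrium for \eqref{e:flow}. This proves the case $N=5$, with $\eps_0=\eps_1/2$. For $N>5$, add players who have zero payoffs and no effect on the others. After the history in which exactly these players have stopped at time $0$, what remains is the five-player game. This completes the proof of Theorem \ref{t1}(ii).\qed

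\subsection{Three players and pure strategies}

Take the players $0,1,2$, and for $k=1,2$ let
$$g_0(S):=\begin{cases}0,&\text{if }S=\emptyset,\\ 1,&\text{if }0\in S,\\ 2,&\text{otherwise,}\end{cases}
\qquad
g_k(S):=\begin{cases}0,&\text{if }k\notin S,\\ 1,&\text{if }S=\{0,k\},\\ -1,&\text{otherwise.}\end{cases}$$
Suppose that there is a pure subgame-perfect $\eps$-equilibrium. Let $\tau$ be the time of the first stop, let $M$ be the set of players who stop in the first stage, and put $r:=1-\tau$. Then $\tau$ is a stopping time and $M$ is $\cF_\tau$-measurable. By Definition \ref{d:rule}(c), in the subgame $(\emptyset,\tau)$ exactly the players in $M$ stop at once. We count flows from $\tau$ on, and consider three cases on $\{\tau<1\}$.

\textbf{Case 1}: $0\in M$ and $M\ne\{0\}$. Player $0$ gets $r$, and would get $2r$ by never stopping. So $r\le\eps$.

\textbf{Case 2}: $0\notin M$. After $M$ has stopped, player $0$ can secure $2r$, so $\E_\tau[1-t_0]\le\eps$. A member of $M$ therefore gets at most $-r+2\eps$, and would get $0$ by never stopping. So $r\le3\eps$.

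\textbf{Case 3}: $M=\{0\}$. Since $g_1+g_2\le1$, some $k\in\{1,2\}$ gets at most $r/2$. Suppose that she joins player $0$. The remaining player $l$ can then secure $0$, so $\E_\tau[1-t_l]\le\eps$, and $k$ gets at least $r-2\eps$. So $r\le6\eps$.

Thus $r\le6\eps$ almost surely, and player $0$ gets at most $12\eps$ in the whole game. She can get $1$ by stopping at time $0$. Hence $\eps\ge1/13$, which proves Proposition \ref{p:pure}.\qed

\begin{remark}\label{r:strict}
Suppose that in this three-player game every reaction must come strictly later than the stop that causes it. Consider the subgame after player $0$ has stopped alone at time $0$. Each of the other two players can precede her rival with probability close to one by choosing a sufficiently small positive time. As in Case 3, each must then get at least $1-3\eps$ in a subgame-perfect $\eps$-equilibrium. Since $g_1+g_2\le1$, no such equilibrium exists for $\eps<1/6$, even in randomized strategies.
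\end{remark}

\end{document}
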